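# SLICED INVERSE REGRESSION WITH ELLIPTICAL PREDICTORS MISSING NOT AT RANDOM ALONG UNKNOWN DIRECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Wang, and Zhu (2012) gave a root-$n$ asymptotically normal estimator of the sliced inverse regression matrix when the missingness of the predictors depends on the response alone. We extend this conclusion to missingness that depends on the missing values themselves. In our main setting the $p$ predictors are elliptical, and the response and the missingness depend on them through $d\le p-2$ unknown linear combinations. We assume that the complete cases reveal these combinations, and that every missingness pattern satisfies a rank condition and retains more than $d$ predictors (at least $d$ if they are normal). We also assume finite fourth moments and a bound on the variation of the inverse regression curve. The estimator needs no propensity model, no designated instrument, and no lower bound on the propensity. It also remains valid under the earlier missing at random model, without ellipticity, if the probability of a complete case given the response stays above a trimming level. For normal predictors and a noisy response, the rank condition is necessary for identification.

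*Key words and phrases:* Central subspace, elliptical distribution, identification, imputation, missing not at random, sliced inverse regression.

## 1. Introduction

A regression of a response $Y$ on many predictors $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ becomes tractable when $Y$ depends on $\mathbf x$ only through a few linear combinations $\Gamma^{\mathrm T}\mathbf x$. Sufficient dimension reduction (SDR, Cook (1998)) estimates the smallest such span of $\Gamma$, the *central subspace*, without modeling the link. Sliced inverse regression (SIR, Li (1991)) does so through the matrix $\boldsymbol\Sigma^{-1}\mathbf M$, where $\boldsymbol\Sigma=\mathrm{cov}(\mathbf x)$ and $\mathbf M=\mathrm{cov}\{E(\mathbf x\mid Y)\}$. The columns of this matrix lie in the central subspace when $E(\mathbf x\mid\Gamma^{\mathrm T}\mathbf x)$ is linear, and ellipticity of $\mathbf x$ is the usual guarantee of that.

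Some predictors are often incomplete. Let $\boldsymbol\delta=(\delta_1,\ldots,\delta_p)^{\mathrm T}$, with $\delta_k=1$ if $X_k$ is observed and $\delta_k=0$ otherwise. Li and Lu (2008) treated predictors missing at random (MAR) by augmented inverse probability weighting with parametric models. Zhu, Wang, and Zhu (2012, Theorem 1) showed that kernel imputation estimates $\boldsymbol\Sigma^{-1}\mathbf M$ at the root-$n$ rate, with a normal limit, when
$$
\boldsymbol\delta\perp\!\!\!\perp\mathbf x\mid Y. \tag{1.1}
$$
Their Theorem 2 lets $\boldsymbol\delta$ depend also on the fully observed predictors, given correct parametric models. Yang and Wang (2019) obtained asymptotic normality under MAR by kernel imputation after a preliminary dimension reduction. Kim and Shin (2026) handled missing blocks by shrinking available-case moments. These methods do not cover a measurement that is missing because it is large, or because it falls below a detection limit.

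Outside SIR, such nonignorable missingness is usually handled with variables that are known in advance not to enter the mechanism. Brown (1990), Little (1994), and Little and Wang (1996) used them to recover normal moments, and Sportisse, Boyer, and Josse (2020) did so in probabilistic principal component analysis. Miao and Tchetgen Tchetgen (2018) and Li, Miao, and Tchetgen Tchetgen (2023) developed semiparametric and nonparametric theory for a given shadow variable. Zhao, Wang, and Shao (2021) used SDR to search for such a variable, in a problem with a missing response, complete predictors, and a semiparametric propensity. For normal data, Bhattacharyya et al. (2025) estimated the parameters under a known censoring mechanism, and Morikawa, Kano, and Sugasawa (2026) gave conditions for identification from the tails of the complete cases.

In this paper we apply the premise of SDR to the missingness itself. We replace (1.1) with
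$$
(Y,\boldsymbol\delta)\perp\!\!\!\perp\mathbf x\mid\mathbf B^{\mathrm T}\mathbf x, \tag{1.2}
$$
where $\mathbf B$ is an unknown $p\times d$ matrix of unknown rank $d\le p-2$. Assumption (1.1) implies (1.2) with $\mathbf B=\Gamma$. Further columns let the missingness depend on other combinations of the predictors, observed or not, including the missing coordinates themselves. There are three main findings. The first two assume fixed $p$, finite fourth moments, and a bound on the variation of $E(\mathbf x\mid Y)$.

1. Let $\mathbf x$ have an elliptical density and satisfy (1.2). Suppose the complete cases reveal $\mathbf B$, in the sense of Section 2.2. Suppose each pattern retains more than $d$ predictors (at least $d$ if $\mathbf x$ is normal), whose covariance with $\mathbf B^{\mathrm T}\mathbf x$ has rank $d$. Then our estimator is root-$n$ asymptotically normal. The propensity need not be parametric, smooth, or bounded away from zero.

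2. If the probability of a complete case given $Y$ stays above a trimming level, the same estimator is also root-$n$ asymptotically normal under (1.1). Here ellipticity and the conditions on $\mathbf B$ are replaced by a bound on the variation of the first two moments of $\mathbf x$ given $Y$. The analyst need not know which of the two models holds.

3. For normal predictors, and a response that is not a function of them on any incomplete pattern, the rank condition cannot be weakened. Whenever it fails, the SIR matrix is not identified.

To our knowledge, this is the first root-$n$ result for the SIR matrix in which the missingness may depend on the missing predictors through an unknown mechanism.

The method finds the rotations that preserve the law of the complete cases, and reads $\mathbf B$ from the directions they fix. It then builds, from the observed coordinates, surrogates for $\mathbf x$ and $\mathbf x\mathbf x^{\mathrm T}$ that are unbiased given $(Y,\boldsymbol\delta)$. The first step is related to non-Gaussian component analysis (Blanchard et al. (2006)), and to the estimation of a Lie algebra as a null space by Cahill, Mixon, and Parshall (2020). The second extends the inverted regressions of Brown (1990) and Little (1994); the surrogates play the role of the representer in Li, Miao, and Tchetgen Tchetgen (2023). A final imputation of residuals follows the ideas of Cheng (1994) and Robins, Rotnitzky, and Zhao (1994).

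Section 2 presents the model, the estimator, and its limit distribution. Section 3 studies when the conditions hold and proves that the rank condition is necessary. Examples and a discussion follow in Sections 4 and 5, and the Appendix contains the remaining proofs.

## 2. SIR with Surrogate Imputation

We first fix notation and state the model. We then construct the estimator and give its asymptotic properties.

### 2.1. A brief review

Write $R(Y)=E(\mathbf x\mid Y)$ and
$$
\Phi_0=E(\mathbf x),\qquad \Phi_1=E(\mathbf x\mathbf x^{\mathrm T}),\qquad \Phi_2=E\{R(Y)R^{\mathrm T}(Y)\},
$$
so that $\boldsymbol\Sigma=\Phi_1-\Phi_0\Phi_0^{\mathrm T}$ and $\mathbf M=\Phi_2-\Phi_0\Phi_0^{\mathrm T}$. Let $\mathbf w$ be the vector of all monomials in $\mathbf x$ of degree at most two, including the constant. The SIR matrix is determined by $E(\mathbf w\mid Y)$ and the law of $Y$. Zhu, Wang, and Zhu (2012) impute each missing monomial by its conditional mean given $Y$ among the subjects who have it. Without (1.1), this is generally biased.

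A *pattern* is a vector $r\in\{0,1\}^p$, and $|r|$ is its number of ones. Let $c=(1,\ldots,1)^{\mathrm T}$ be the complete pattern, and let $\mathcal R$ be the set of patterns with positive probability. Put $\pi_r(Y)=\mathrm{pr}(\boldsymbol\delta=r\mid Y)$, $\pi(Y)=\{\pi_r(Y)\}_{r\in\mathcal R}$, and $D_r=\mathrm{diag}(r)$. Let $J_r$ be the diagonal zero-one matrix that marks the coordinates of $\mathbf w$ observed under $r$. The data are $n$ independent copies of $(Y,\boldsymbol\delta,D_{\boldsymbol\delta}\mathbf x)$, with $Y$ real. A superscript $+$ denotes the Moore–Penrose inverse.

### 2.2. An index model for the missingness

Let $\mu_c$ and $\boldsymbol\Sigma_c$ be the mean and covariance of $\mathbf x$ given $\boldsymbol\delta=c$. When $c\in\mathcal R$ and $\boldsymbol\Sigma_c$ is nonsingular, put
$$
\mathbf z=\boldsymbol\Sigma_c^{-1/2}(\mathbf x-\mu_c).
$$
Let $\mathfrak g$ be the set of skew-symmetric matrices $\Theta$ such that, given $\boldsymbol\delta=c$, the pair $(e^{a\Theta}\mathbf z,Y)$ has the same law as $(\mathbf z,Y)$ for every real $a$. Let $P$ be the orthogonal projection onto the common null space of the members of $\mathfrak g$. Both $\mathfrak g$ and $P$ are determined by the law of the complete cases.

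The *index model* consists of three conditions.

**(S)** *Symmetry.* We have $c\in\mathcal R$, and $\boldsymbol\Sigma_c$ is nonsingular. Moreover, $\mathbf x=\mu+A\mathbf s+A_0\mathbf e$, where $(A,A_0)$ is a nonsingular matrix, $\mathbf s\in\mathbb R^d$, $d\le p-2$, and $(O\mathbf e,\mathbf s,Y,\boldsymbol\delta)$ has the same law as $(\mathbf e,\mathbf s,Y,\boldsymbol\delta)$ for every orthogonal matrix $O$.

**(C)** *Coverage.* $\Theta\boldsymbol\Sigma_c^{-1/2}A=0$ for every $\Theta\in\mathfrak g$.

**(R)** *Rank.* $D_rA$ has rank $d$ for every $r\in\mathcal R$. If $|r|=d$ for some $r\in\mathcal R$, then in addition $E(\|\mathbf e\|^2\mid Y,\boldsymbol\delta)$ is constant.

Condition (S) holds if $\mathbf x$ has an elliptical density with finite covariance, (1.2) holds, and $c\in\mathcal R$. To see this, let $\mathbf s$ and $\mathbf e$ be the coordinates of the spherical vector $\boldsymbol\Sigma^{-1/2}(\mathbf x-\Phi_0)$ in orthonormal bases of $\mathrm{span}(\boldsymbol\Sigma^{1/2}\mathbf B)$ and of its orthogonal complement. Then $\mathbf s$ is a one-to-one affine function of $\mathbf B^{\mathrm T}\mathbf x$, and $\mathrm{span}(A)=\mathrm{span}(\boldsymbol\Sigma\mathbf B)$. We use this representation whenever $\mathbf x$ is elliptical. If $\mathbf x$ is normal, $\mathbf e$ is independent of $(\mathbf s,Y,\boldsymbol\delta)$, so the second part of (R) is automatic. Condition (S) does not require ellipticity, since $\mathbf s$ may be skewed or discrete.

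Condition (C) says that no continuous rotational symmetry of the complete cases moves $\mathbf s$. We verify it for standard mechanisms in Section 3.

Under (S), given $(Y,\boldsymbol\delta)$, the vector $\mathbf e$ has mean zero, is uncorrelated with $\mathbf s$, and has a scalar covariance matrix. We may therefore standardize $\mathbf s$ and rescale $\mathbf e$ so that $(\mathbf s,\mathbf e)$ has mean zero and identity covariance in the complete cases. Then $\mathbf z=U\mathbf s+V\mathbf e$, where $(U,V)=\boldsymbol\Sigma_c^{-1/2}(A,A_0)$ is orthogonal, and
$$
E(\mathbf z\mid Y,\boldsymbol\delta)=UE(\mathbf s\mid Y,\boldsymbol\delta),\qquad E(\mathbf z\mathbf z^{\mathrm T}\mid Y,\boldsymbol\delta)=U\Xi U^{\mathrm T}+vI. \tag{2.1}
$$
Here $v=E(\|\mathbf e\|^2\mid Y,\boldsymbol\delta)/(p-d)$ and $\Xi=E(\mathbf s\mathbf s^{\mathrm T}\mid Y,\boldsymbol\delta)-vI_d$.

By (S), $\mathfrak g$ contains $V\Theta_0V^{\mathrm T}$ for every skew-symmetric $\Theta_0$. Because $p-d\ge2$, these matrices have common null space $\mathrm{span}(U)$. Hence (S) and (C) give
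$$
P=UU^{\mathrm T}. \tag{2.2}
$$

### 2.3. Surrogate imputation

**Construction of the surrogates:** For each pattern $r$, define
$$
\begin{aligned}
\Pi_r&=\boldsymbol\Sigma_c^{1/2}(D_r\boldsymbol\Sigma_cD_r)^+\boldsymbol\Sigma_c^{1/2}, & F_r&=\Pi_rP\Pi_r,\\
G_r&=\Pi_r+(I-\Pi_r)PF_r^+, & N_r&=\Pi_r-F_rF_r^+.
\end{aligned}
\tag{2.3}
$$
The matrix $\Pi_r$ is the orthogonal projection onto $\mathrm{span}(\boldsymbol\Sigma_c^{1/2}D_r)$, and $\Pi_r\mathbf z$ is a function of $D_r\mathbf x$. The matrix $N_r$ is also an orthogonal projection. Since $G_r=G_r\Pi_r$ and $N_r=N_r\Pi_r$, both $G_r\mathbf z$ and $N_r\mathbf z$ are observed under pattern $r$.

Put $v_r=\|N_r\mathbf z\|^2/\mathrm{tr}(N_r)$ if $N_r\neq0$, and $v_r=1$ otherwise. Our surrogates for $\mathbf z$ and $\mathbf z\mathbf z^{\mathrm T}$ are
$$
G_r\mathbf z\qquad\text{and}\qquad G_r\mathbf z\mathbf z^{\mathrm T}G_r^{\mathrm T}+v_r(I-G_rG_r^{\mathrm T}). \tag{2.4}
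$$
The vector $\mathbf w$ is a linear function of $(1,\mathbf z,\mathbf z\mathbf z^{\mathrm T})$. Substituting (2.4) into that function gives a vector of polynomials of degree at most two in $D_r\mathbf x$. We write it as $T_r\mathbf w$, where the matrix $T_r$ satisfies $T_r=T_rJ_r$ and $T_c=I$.

These definitions make sense outside the index model. For instance, if $\mathfrak g=\{0\}$, then $G_r=\Pi_r$ and (2.4) is ordinary regression imputation. If $c\notin\mathcal R$ or $\boldsymbol\Sigma_c$ is singular, we set $T_r=J_r$.

Now assume the index model. The matrix $U_r=\Pi_rU$ has the same rank as $D_rA$, namely $d$, and $F_r=U_rU_r^{\mathrm T}$ by (2.2). Therefore $U^{\mathrm T}F_r^+U=U_r^{\mathrm T}F_r^+U_r=I_d$ and $F_rF_r^+U=U_r$. It follows that
$$
G_rU=U,\qquad N_rU=0,\qquad \mathrm{tr}(N_r)=|r|-d.
$$
If $|r|>d$, then (2.1) gives $E(v_r\mid Y,\boldsymbol\delta)=v$. If $|r|=d$, then $v=1=v_r$ by (R) and our scaling of $\mathbf e$. The conditional means of the two quantities in (2.4) are thus $UE(\mathbf s\mid Y,\boldsymbol\delta)$ and
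$$
U\Xi U^{\mathrm T}+vG_rG_r^{\mathrm T}+v(I-G_rG_r^{\mathrm T})=U\Xi U^{\mathrm T}+vI.
$$
Comparing with (2.1), we obtain the key identity
$$
E(T_r\mathbf w\mid Y,\boldsymbol\delta)=E(\mathbf w\mid Y,\boldsymbol\delta)\qquad\text{for every }r\in\mathcal R. \tag{2.5}
$$
In particular $E(\mathbf w\mid Y)=E(T_{\boldsymbol\delta}\mathbf w\mid Y)$, which involves no propensity.

**Estimation of $T_r$:** Let $(\mathbf z,Y)$ and $(\mathbf z',Y')$ be independent complete cases. On the skew-symmetric matrices, with the Frobenius inner product, consider the quadratic form
$$
\Lambda(\Theta)=E\Big[\big\{(\Theta\mathbf z)^{\mathrm T}\Theta\mathbf z'-(\mathbf z'^{\mathrm T}\Theta\mathbf z)^2\big\}\exp\big\{\mathbf z^{\mathrm T}\mathbf z'-\|\mathbf z\|^2-\|\mathbf z'\|^2-(Y-Y')^2/2\big\}\Big]. \tag{2.6}
$$
Lemma A.1 shows that $\Lambda$ is positive semidefinite with null space $\mathfrak g$. By *truncating* a symmetric matrix we mean setting to zero its eigenvalues that do not exceed $n^{-1/4}$.

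Compute $\widehat\mu_c$ and $\widehat{\boldsymbol\Sigma}_c$ from the complete cases, and standardize these cases. Obtain $\widehat\Lambda$ by averaging the integrand of (2.6) over all their ordered pairs. Let $\{\widehat\Theta_j\}$ be an orthonormal basis of the null space of the truncated $\widehat\Lambda$, and let $\widehat P$ project onto the null space of the truncated $\sum_j\widehat\Theta_j^{\mathrm T}\widehat\Theta_j$. Substituting in (2.3) and (2.4), with $\widehat F_r$ truncated, gives $\widehat T_r$. If there is no complete case, or the truncated $\widehat{\boldsymbol\Sigma}_c$ is singular, set $\widehat T_r=J_r$. The value of $d$ is not an input.

**Estimation of $\Phi_0$, $\Phi_1$ and $\Phi_2$:** To retain validity under (1.1), we impute the residual $(I-T_r)\mathbf w$ within slices. Let $m=\lceil\log^2n\rceil$. After discarding fewer than $2m$ subjects from the end of the unsorted sample, we may suppose that $n=Hm$ with $H$ even. Sort the subjects by $Y$, breaking ties by their labels, and form consecutive slices $S_1,\ldots,S_H$ of size $m$. Let $\widehat\pi_h$ be the vector of pattern proportions in $S_h$.

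Fix a trimming level $\tau\in(0,1)$ and a switch $\chi\in\{0,1\}$. For a probability vector $\pi$ on the patterns, define the diagonal matrix
$$
\Omega(r,\pi)=\frac{\mathbf 1(r=c)}{\max(\pi_c,\tau)}\,I+\chi\max\Big(1-\frac{\pi_c}{\tau},0\Big)\Big(\sum_{r'}\pi_{r'}J_{r'}\Big)^+J_r,
$$
and put $\overline{\mathbf w}_h=m^{-1}\sum_{i\in S_h}\Omega(\boldsymbol\delta_i,\widehat\pi_h)\mathbf w_i$. If at least a proportion $\tau$ of the slice is complete, $\overline{\mathbf w}_h$ is the mean of its complete cases. Otherwise the shortfall is either ignored ($\chi=0$) or filled with available-case means ($\chi=1$). The imputed slice mean is
$$
\widehat{\mathbf w}_h=\frac1m\sum_{i\in S_h}\big\{\widehat T_{\boldsymbol\delta_i}\mathbf w_i+(I-\widehat T_{\boldsymbol\delta_i})\overline{\mathbf w}_h\big\}. \tag{2.7}
$$

We read $\widehat\Phi_0$ and $\widehat\Phi_1$ from the linear and quadratic coordinates of $H^{-1}\sum_h\widehat{\mathbf w}_h$. Let $\widehat R_h$ be the linear coordinates of $\widehat{\mathbf w}_h$. Pair the slices as $(1,2),(3,4),\ldots$, write $h'$ for the partner of $h$, and take
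$$
\widehat\Phi_2=\frac1H\sum_{h=1}^H\widehat R_h\widehat R_{h'}^{\mathrm T}. \tag{2.8}
$$

**Estimation of $\boldsymbol\Sigma^{-1}\mathbf M$:** The estimator is $\boldsymbol\Sigma_n^{-1}\mathbf M_n$, where $\boldsymbol\Sigma_n=\widehat\Phi_1-\widehat\Phi_0\widehat\Phi_0^{\mathrm T}$ and $\mathbf M_n=\widehat\Phi_2-\widehat\Phi_0\widehat\Phi_0^{\mathrm T}$. It may be defined arbitrarily when $\boldsymbol\Sigma_n$ is singular.

### 2.4. Asymptotic properties

In the spirit of Hsing and Carroll (1992) and Zhu and Ng (1995), we measure regularity along the ordered responses. For $a=1,2$, let
$$
\mathcal V_{n,a}(g)=\Big\{\sum_{i=1}^{n-1}\|g(Y_{(i+1)})-g(Y_{(i)})\|^a\Big\}^{1/a}.
$$
We use two general conditions.

(1) $E\|\mathbf x\|^4<\infty$, and $\boldsymbol\Sigma$ is nonsingular.

(2) $\mathcal V_{n,2}(R)=O_P(n^\kappa)$ for some $0\le\kappa<1/4$.

Condition (2) holds if $Y$ takes finitely many values, if $R$ has bounded variation, or if $Y$ is bounded and $R$ is Hölder continuous with exponent above $1/4$. It also holds if each coordinate of $R$ is a difference of monotone functions of $Y$ that have finite moments of some order above four.

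By the *MAR model* we mean (1.1) together with
$$
\min_{k,l}E(\delta_k\delta_l\mid Y)\ge\epsilon\ \text{ almost surely},\qquad \mathcal V_{n,1}\{E(\mathbf w\mid Y=\cdot)\}=O_P(n^\kappa), \tag{2.9}
$$
for some $\epsilon>0$ and $0\le\kappa<1/4$.

**Theorem 1.** *Suppose Conditions (1) and (2) hold, along with one of the following.*

(i) *$\operatorname{ess\,inf}\pi_c(Y)>\tau$, and either the MAR model or the index model holds. Here $\chi$ may be 0 or 1.*

(ii) *The MAR model holds and $\chi=1$.*

(iii) *The index model holds and $\chi=0$.*

*Then, as $n\to\infty$,*
$$
\sqrt n\,\{\mathrm{vec}(\boldsymbol\Sigma_n^{-1}\mathbf M_n)-\mathrm{vec}(\boldsymbol\Sigma^{-1}\mathbf M)\}\ \longrightarrow\ N\big(0,\mathrm{cov}\{\mathrm{vec}(\ell)\}\big)
$$
*in distribution, where $\ell$ is the square integrable influence function in (A.6).*

If $\boldsymbol\Sigma^{-1}\mathbf M$ spans the central subspace, of dimension $K$, it follows that the $K$ leading left singular vectors of $\boldsymbol\Sigma_n^{-1}\mathbf M_n$ estimate that subspace at the root-$n$ rate.

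**Remark 1.** Case (ii) recovers, for our estimator, the conclusion of Theorem 1 of Zhu, Wang, and Zhu (2012). They assume that $Y$ has a density bounded above and below, and that this density, the propensities, and $R$ are differentiable. Their Lemma A.4 also divides by $E(\delta_k\delta_l\mid Y)$ and smooths $E(X_kX_l\mid Y)$; the two parts of (2.9) are our explicit versions of these requirements. We need no density and no smoothness of the propensities. With $\chi=1$, a single estimator thus covers the MAR model and also the nonignorable mechanisms in case (i). With $\chi=0$, it covers the whole index model.

## 3. Coverage and Rank

We first give conditions under which (C) and (R) hold.

**Proposition 1.**

(a) *Under (S), Condition (C) holds if the matrix $\mathrm{cov}\{E(\mathbf x\mid Y)\}$, computed under the law of the complete cases, has rank $d$.*

(b) *Let $\mathbf x$ be nonsingular normal and $Y\perp\!\!\!\perp\mathbf x\mid\Gamma^{\mathrm T}\mathbf x$, where $\Gamma$ has $K$ columns and $\mathbf M$ has rank $K$. Let (1.2) hold with $\mathbf B=(\Gamma,\beta_1,\ldots,\beta_q)$ of rank $d=K+q\le p-2$. Suppose that*
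$$
\mathrm{pr}(\boldsymbol\delta=c\mid\mathbf x,Y)=\exp\Big\{\sum_{k=1}^qf_k(\beta_k^{\mathrm T}\mathbf x,Y)\Big\},
$$
*where each $f_k(\cdot,y)$ is real valued, infinitely differentiable, and not a polynomial. Then (C) holds.*

(c) *If $\mathbf B$ has rank $d$ and $|r|\ge d$, then $D_r\boldsymbol\Sigma\mathbf B$ has rank $d$ for Lebesgue almost every positive definite $\boldsymbol\Sigma$.*

Combining part (b) with Theorem 1(iii) gives a result for familiar selection models.

**Corollary 1.** *Let $\mathbf x$ be nonsingular normal and $Y\perp\!\!\!\perp\mathbf x\mid\Gamma^{\mathrm T}\mathbf x$, where $\Gamma$ has $K$ columns and $\mathbf M$ has rank $K$, and let Condition (2) hold. Suppose only $X_1,\ldots,X_q$ can be missing, independently given $(\mathbf x,Y)$, with*
$$
\mathrm{pr}(\delta_k=1\mid\mathbf x,Y)=\lambda_k\{\alpha_k(Y)+\beta_k^{\mathrm T}\mathbf x\}.
$$
*Here $\lambda_k$ is the logistic or normal distribution function, and $\alpha_k$ is any measurable real function. If $K+q\le p-2$ and the last $p-q$ rows of $\boldsymbol\Sigma(\Gamma,\beta_1,\ldots,\beta_q)$ have rank $K+q$, then the estimator with $\chi=0$ is root-$n$ asymptotically normal.*

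The choice $\beta_k^{\mathrm T}\mathbf x=X_k$, in which each value governs its own missingness, is allowed. The estimator uses no knowledge of $\lambda_k$, $\alpha_k$, or $\beta_k$.

The next theorem shows that the rank condition is a feature of the problem and not of our method.

**Theorem 2.** *Let $\mathbf x$ have an elliptical density with finite covariance, and let (1.2) hold with $\mathbf B$ of rank $d$. Suppose that $D_r\boldsymbol\Sigma\mathbf B$ has rank less than $d$ for some $r\in\mathcal R$, and that $Y$ is not almost surely a function of $\mathbf x$ on $\{\boldsymbol\delta=r\}$. If $\mathbf x$ is not normal, suppose also that $\mathrm{pr}(\boldsymbol\delta=r\mid\mathbf x)>0$ almost surely. Then another law of $(\mathbf x,Y,\boldsymbol\delta)$ satisfies (1.2) with the same $\mathbf B$, gives the same distributions to $(\mathbf x,\boldsymbol\delta)$ and to the observed data, and has a different value of $\boldsymbol\Sigma^{-1}\mathbf M$.*

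No estimator is consistent at both laws. They have the same complete cases, so (C) holds for both or for neither. If $Y$ takes finitely many values, both satisfy Condition (2).

**Corollary 2.** *Let $\mathcal N$ be the class of laws with nonsingular normal predictors and $c\in\mathcal R$ that satisfy (1.2) and (C) for some $\mathbf B$ of rank $d\le p-2$. Take a law in $\mathcal N$ under which $Y$ is not a function of $\mathbf x$ on any incomplete pattern in $\mathcal R$. Its SIR matrix is identified within $\mathcal N$ if and only if $D_r\boldsymbol\Sigma\mathbf B$ has rank $d$ for every $r\in\mathcal R$. When it is identified and Condition (2) holds, the estimator with $\chi=0$ is root-$n$ asymptotically normal.*

## 4. Examples

The first two examples show that (C) cannot simply be dropped, and that (S) cannot be replaced with the linearity condition.

**Example 1.** Let $\mathbf x\sim N(0,I_p)$ with $p\ge3$, and delete $X_1$ with probability $1/2$, independently of $\mathbf x$. In the complete cases, let $Y$ be an independent random sign. In the others, let $Y=\mathrm{sign}(\theta X_1+X_2)$. Conditions (S) and (R) hold with $d=1$. The values $\theta=1$ and $\theta=-1$ give the same observed law. Yet $\boldsymbol\Sigma^{-1}\mathbf M$ spans $(\theta,1,0,\ldots,0)^{\mathrm T}$, so the two SIR directions are orthogonal.

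**Example 2.** Let $X_1=s$ and $X_j=s+\xi\,\mathbf 1(s=0)+\varepsilon_j$ for $j\ge2$. Here $\xi$ is a random sign and the $\varepsilon_j$ are standard normal, independent of one another and of $(s,Y,\boldsymbol\delta)$. Then (1.2) holds with $\mathbf B^{\mathrm T}\mathbf x=s$, and $E(X_j\mid s)=s$ for all $j$.

Half of the cases are complete, with $s$ uniform on $\{-1,0,1\}$ and $Y=s$. The rest lack $X_1$ and have $Y=0$. The observed law is the same whether $s$ is zero or a random sign in these incomplete cases, and $D_r\boldsymbol\Sigma\mathbf B$ has rank one in both versions. All entries in the first row of $\boldsymbol\Sigma^{-1}\mathbf M$ equal $1/\{3\,\mathrm{var}(s)\}$, which is $1$ in one version and $2/5$ in the other.

**Example 3.** The rank condition is generic, but it can fail for structured covariances. The simulations of Zhu, Wang, and Zhu (2012) have $\mathrm{cov}(X_k,X_l)=0.3^{|k-l|}$ and $\Gamma^{\mathrm T}\mathbf x=(X_1,X_2)^{\mathrm T}$. Rows $2,\ldots,p$ of $\boldsymbol\Sigma\Gamma$ then have rank one. When $X_1$ can be missing, Theorem 2 shows that normality and (1.2) do not identify the SIR matrix in this design. A further assumption, such as (1.1), is needed there.

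## 5. A Brief Discussion

The directions that carry no information about the response or the missingness are usually discarded in SDR. Under the index model, their symmetry is what allows the observed coordinates to stand in for the missing ones.

Zhu, Wang, and Zhu (2012) asked how (1.1) might be checked. Within the class $\mathcal N$, and under (R), its truth is determined by the observed law. On $\{\boldsymbol\delta=r\}$ we observe $U^{\mathrm T}G_r\mathbf z=\mathbf s+U^{\mathrm T}G_rV\mathbf e$, where $\mathbf e$ is standard normal and independent of $(\mathbf s,Y,\boldsymbol\delta)$. Dividing characteristic functions gives the law of $(\mathbf s,Y,\boldsymbol\delta)$, and hence that of $(\mathbf x,Y,\boldsymbol\delta)$. We have not constructed a test.

Our limit theorem is for fixed $p$ and a fixed law. It is not claimed to be uniform near laws where (C) or (R) fails, and we have not studied efficiency or finite-sample performance. For non-normal elliptical predictors, patterns with exactly $d$ observed coordinates are covered only under the variance restriction in (R).

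## Appendix

Four lemmas precede the proofs of the main results. An estimator is *asymptotically linear* if its error equals $n^{-1}\sum_i\phi_i+o_P(n^{-1/2})$, where $\phi_i$ is a fixed function of the $i$th observation with mean zero and finite variance. Smooth functions of such estimators are again asymptotically linear. We write $C$ for a constant that does not depend on $n$, and $h(i)$ for the slice of subject $i$. Let $\mathcal Y$ and $\mathcal F$ be the $\sigma$-fields generated by all the $Y_i$ and by all the $(Y_i,\boldsymbol\delta_i)$, respectively.

**Lemma A.1.** The form $\Lambda$ is positive semidefinite, and its null space is $\mathfrak g$.

**Proof of Lemma A.1.** Define
$$
\varphi(t,u)=E\{\exp(\mathrm it^{\mathrm T}\mathbf z+\mathrm iuY-\|\mathbf z\|^2/2)\mid\boldsymbol\delta=c\},
$$
and let $(t,u)$ be standard normal in $\mathbb R^{p+1}$. For $b=\mathbf z-\mathbf z'$, averaging over $t$ gives $E_t(tt^{\mathrm T}e^{\mathrm it^{\mathrm T}b})=(I-bb^{\mathrm T})e^{-\|b\|^2/2}$. Skew symmetry gives $b^{\mathrm T}\Theta\mathbf z=b^{\mathrm T}\Theta\mathbf z'=-\mathbf z'^{\mathrm T}\Theta\mathbf z$. By Fubini's theorem,
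$$
\Lambda(\Theta)=E_{t,u}\big|(\Theta t)^{\mathrm T}\nabla_t\varphi(t,u)\big|^2\ge0.
$$
The integrand is continuous. Hence $\Lambda(\Theta)=0$ if and only if $\varphi(e^{a\Theta}t,u)=\varphi(t,u)$ for all $a$, $t$, and $u$. By uniqueness of Fourier transforms, this means that the complete-case law of $(\mathbf z,Y)$, weighted by $e^{-\|\mathbf z\|^2/2}$, is invariant under every $e^{a\Theta}$. The weight is positive and rotation invariant, so this is equivalent to $\Theta\in\mathfrak g$. $\square$

**Lemma A.2.** Under Condition (1), $\widehat T_r$ is an asymptotically linear estimator of $T_r$ for every $r$, whether or not the index model holds.

**Proof of Lemma A.2.** If $c\notin\mathcal R$ or $\boldsymbol\Sigma_c$ is singular, then $\widehat T_r=J_r=T_r$ almost surely. Assume otherwise.

*Step 1:* The estimator $\widehat\vartheta=(\widehat\mu_c,\widehat{\boldsymbol\Sigma}_c)$ of $\vartheta=(\mu_c,\boldsymbol\Sigma_c)$ is asymptotically linear. The exponential in (2.6) is at most $\exp\{-(\|\mathbf z\|^2+\|\mathbf z'\|^2)/2\}$. Near the true $\vartheta$, the first two derivatives of $\mathbf z$ with respect to $\vartheta$ are bounded by $C(1+\|\mathbf z\|)$. The integrand of (2.6) and its first two derivatives in $\vartheta$ are therefore uniformly bounded there.

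Now $\widehat\Lambda$ is a $V$-statistic, evaluated at $\widehat\vartheta$ and divided by the squared proportion of complete cases. Expand it in $\widehat\vartheta-\vartheta$. The leading term is asymptotically linear by the Hoeffding decomposition, the derivative converges by the law of large numbers for $V$-statistics, and the remainder is $O_P(n^{-1})$. Thus $\widehat\Lambda$ is asymptotically linear.

*Step 2:* Let $\widehat W$ be a symmetric, asymptotically linear estimator of a positive semidefinite matrix $W$. By Weyl's inequality, with probability tending to one, truncation removes exactly the eigenvalues of $\widehat W$ that correspond to zero eigenvalues of $W$. The truncated matrix, its Moore–Penrose inverse, and the projection onto its null space then each have the form $f(\widehat W)$, with $f$ fixed and analytic near the spectrum of $W$. By Cauchy's integral formula, $f$ is a smooth matrix function near $W$. All three are therefore asymptotically linear for their population counterparts.

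*Step 3:* Apply Step 2 to $\widehat\Lambda$. The matrix $\sum_j\widehat\Theta_j^{\mathrm T}\widehat\Theta_j$ is a linear function of the resulting null projection. By Lemma A.1, its limit has null space $\mathrm{span}(P)$. Applying Step 2 to it, and then to $\widehat F_r$, shows that $\widehat P$, $\widehat G_r$, and $\widehat N_r$ are asymptotically linear; $\widehat\Pi_r$ is a smooth function of $\widehat{\boldsymbol\Sigma}_c$. Since $\widehat N_r$ is a projection, its trace equals $\mathrm{tr}(N_r)$ with probability tending to one. On that event, $\widehat T_r$ is a fixed smooth function of $(\widehat\vartheta,\widehat G_r,\widehat N_r)$. $\square$

**Lemma A.3.** Let $\Delta_i=\|\widehat\pi_{h(i)}-\pi(Y_i)\|$. If $Z_1,Z_2,\ldots$ are nonnegative, identically distributed, and integrable, then $n^{-1}\sum_i\Delta_iZ_i=o_P(1)$.

**Proof of Lemma A.3.** The $\Delta_i$ are bounded. By splitting $Z_i$ at a large constant, it suffices to show that $E(n^{-1}\sum_i\Delta_i)\to0$. Let $\overline\pi_h$ be the average of $\pi(Y_i)$ over $S_h$. The patterns are independent given $\mathcal Y$, so $E\|\widehat\pi_h-\overline\pi_h\|\le m^{-1/2}$.

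Given $\eta>0$, choose a step function $g$ with finitely many steps such that $E\|\pi(Y)-g(Y)\|<\eta$. It is constant on all but a bounded number of slices. Comparing $\pi$ and its slice averages with those of $g$ gives
$$
E\Big\{n^{-1}\sum_i\|\overline\pi_{h(i)}-\pi(Y_i)\|\Big\}\le2\eta+O(m/n).
$$
Since $\eta$ is arbitrary, the result follows. $\square$

For the next lemma, write $T=(T_r)_{r\in\mathcal R}$ and
$$
L(r,\pi;T)=T_r+\sum_{r'}\pi_{r'}(I-T_{r'})\,\Omega(r,\pi),
$$
so that (2.7) reads $\widehat{\mathbf w}_h=m^{-1}\sum_{i\in S_h}L(\boldsymbol\delta_i,\widehat\pi_h;\widehat T)\mathbf w_i$. The matrix $L$ is affine in the entries $t_j$ of $T$. Let $L^{(j)}(r,\pi)$ be its derivative in $t_j$, and let $\phi^{(j)}$ be the influence function of $\widehat t_j$ from Lemma A.2. Let $Q$ be the selection matrix with $\mathbf x=Q\mathbf w$. Define
$$
\mathbf u=E(\mathbf w\mid Y,\boldsymbol\delta),\qquad \mathbf w^*=\mathbf u+L\{\boldsymbol\delta,\pi(Y);T\}(\mathbf w-\mathbf u),\qquad \mathbf g_j=L^{(j)}\{\boldsymbol\delta,\pi(Y)\}\mathbf w.
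$$
Note that $E(\mathbf w^*\mid Y)=E(\mathbf w\mid Y)$.

**Lemma A.4.** Under the assumptions of Theorem 1, $H^{-1}\sum_h\widehat{\mathbf w}_h$ and $\widehat\Phi_2$ are asymptotically linear for $E(\mathbf w)$ and $\Phi_2$, with influence functions
$$
\psi=\mathbf w^*-E(\mathbf w)+\sum_j\phi^{(j)}E(\mathbf g_j),\qquad \psi_2=R(Y)R^{\mathrm T}(Y)-\Phi_2+\Psi+\Psi^{\mathrm T},
$$
where $\Psi=\{Q\mathbf w^*-R(Y)\}R^{\mathrm T}(Y)+\sum_j\phi^{(j)}E\{Q\mathbf g_jR^{\mathrm T}(Y)\}$.

**Proof of Lemma A.4.** We treat $T$ as known in Steps 2 and 3, and account for its estimation in Step 4. Take a common $\kappa$ in Condition (2) and, when it applies, (2.9).

*Step 1: The weights.* Define a set $\mathcal P$ of probability vectors on $\mathcal R$ as follows. In case (i), $\mathcal P=\{\pi:\pi_c\ge\tau\}$. In case (ii), $\mathcal P=\{\pi:\sum_r\pi_rJ_r\ge(\epsilon/2)I\}$. In case (iii), $\mathcal P$ is the whole simplex.

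In each case $\pi(Y)\in\mathcal P$ almost surely. By Hoeffding's inequality given $\mathcal Y$, all the $\widehat\pi_h$ lie in $\mathcal P$ except with probability at most $CHe^{-m/C}\to0$. On $\mathcal P$, each $\Omega(r,\cdot)$ is bounded and Lipschitz. For the model assumed, we also have, for $\pi\in\mathcal P$,
$$
\begin{aligned}
&\textstyle\sum_r\pi_r\Omega(r,\pi)=I &&\text{under the MAR model},\\
&\Omega(r,\pi)\text{ is a scalar multiple of }I&&\text{under the index model}.
\end{aligned}
\tag{A.1}
$$
Replace $\Omega$ outside $\mathcal P$ with a bounded, diagonal, Lipschitz extension. This changes the estimator only on an event of vanishing probability, and makes $L$ and $L^{(j)}$ bounded and Lipschitz in $\pi$ everywhere.

By (2.4), and because $\Omega$ is diagonal, $QL(r,\pi;T)\mathbf w$ is affine in $\mathbf x$. Thus $\mathbf w^*$ has finite second moments, $Q\mathbf w^*$ has finite fourth moments, and $\psi$ and $\psi_2$ are square integrable.

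*Step 2: The linear moments.* Put $L_i=L\{\boldsymbol\delta_i,\pi(Y_i);T\}$, $\widetilde L_i=L(\boldsymbol\delta_i,\widehat\pi_{h(i)};T)$, and $\widetilde{\mathbf w}_h=m^{-1}\sum_{i\in S_h}\widetilde L_i\mathbf w_i$. Then
$$
\widetilde{\mathbf w}_h=\frac1m\sum_{i\in S_h}(\mathbf w_i^*+\mathbf a_i)+\mathbf b_h,
$$
where
$$
\mathbf a_i=(\widetilde L_i-L_i)(\mathbf w_i-\mathbf u_i),\qquad \mathbf b_h=\frac1m\sum_{i\in S_h}(\widetilde L_i-I)\mathbf u_i.
$$

Suppose all $\widehat\pi_h\in\mathcal P$. Under the index model, (2.5) says that $(I-T_r)\mathbf u_i=0$ for every $r\in\mathcal R$, so $\mathbf b_h=0$ by (A.1). Under the MAR model, $\mathbf u_i=E(\mathbf w_i\mid Y_i)$, and (A.1) gives $\sum_{i\in S_h}(\widetilde L_i-I)=0$. Hence $\|\mathbf b_h\|\le C\max_{i,k\in S_h}\|\mathbf u_i-\mathbf u_k\|$. Using (2.9), in both models we have
$$
\sum_h\|\mathbf b_h\|=O_P(n^\kappa). \tag{A.2}
$$

Given $\mathcal F$, the $\mathbf a_i$ are independent with mean zero. By Lemma A.3,
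$$
E\Big(\Big\|n^{-1}\sum_i\mathbf a_i\Big\|^2\,\Big|\,\mathcal F\Big)\le Cn^{-2}\sum_i\Delta_iE(\|\mathbf w_i\|^2\mid Y_i,\boldsymbol\delta_i)=o_P(n^{-1}).
$$
Together with (A.2), this gives
$$
\frac1H\sum_h\widetilde{\mathbf w}_h=\frac1n\sum_i\mathbf w_i^*+o_P(n^{-1/2}). \tag{A.3}
$$

*Step 3: The quadratic functional.* Write $R_i=R(Y_i)$, and let $\overline R_h$ be its average over $S_h$. Then
$$
\widetilde R_h:=Q\widetilde{\mathbf w}_h=\overline R_h+\eta_h+Q\mathbf b_h,\qquad \eta_h=\frac1m\sum_{i\in S_h}(Q\mathbf w_i^*-R_i+Q\mathbf a_i).
$$
Given $\mathcal Y$, the $\eta_h$ are independent with mean zero. Moreover, each of the families $\{Q\mathbf w_i^*-R_i\}$ and $\{Q\mathbf a_i\}$ is conditionally uncorrelated, with conditional second moments at most $C\sigma_i^2$, where $\sigma_i^2=E(\|\mathbf x_i\|^2\mid Y_i)$.

Let $o_h$ be the maximum of $\|R_i-R_k\|$ over $i,k\in S_h\cup S_{h'}$. These facts, the Cauchy–Schwarz inequality, and Conditions (1) and (2) give
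$$
E(\|\eta_h\|^2\mid\mathcal Y)\le\frac C{m^2}\sum_{i\in S_h}\sigma_i^2,\qquad \sum_ho_h^2=O_P(mn^{2\kappa}),\qquad \max_i\sigma_i^2=O_P(n^{1/2}). \tag{A.4}
$$
We now expand $\widetilde\Phi_2=H^{-1}\sum_h\widetilde R_h\widetilde R_{h'}^{\mathrm T}$.

*Step 3.1:* By Condition (1),
$$
\max_h\|\overline R_h+\eta_h\|\le C\max_i(\|\mathbf x_i\|+\|Q\mathbf u_i\|+\|R_i\|)=O_P(n^{1/4}).
$$
By (A.2), the terms involving a $\mathbf b_h$ therefore total $O_P(mn^{\kappa-3/4})=o_P(n^{-1/2})$.

*Step 3.2:* Given $\mathcal Y$, the matrix $H^{-1}\sum_h\eta_h\eta_{h'}^{\mathrm T}$ is a sum of independent centered terms, one for each pair of slices. By (A.4), its conditional second moment is at most
$$
CH^{-2}\sum_h\{E(\|\eta_h\|^2\mid\mathcal Y)\}^2\le CH^{-2}m^{-3}\sum_i\sigma_i^4=O_P\{(nm)^{-1}\}.
$$
Thus this matrix is $o_P(n^{-1/2})$.

*Step 3.3:* Average the identity
$$
R_iR_k^{\mathrm T}+R_kR_i^{\mathrm T}=R_iR_i^{\mathrm T}+R_kR_k^{\mathrm T}-(R_i-R_k)(R_i-R_k)^{\mathrm T}
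$$
over $i\in S_h$ and $k\in S_{h'}$. This shows that $H^{-1}\sum_h\overline R_h\overline R_{h'}^{\mathrm T}$ differs from $n^{-1}\sum_iR_iR_i^{\mathrm T}$ by at most $H^{-1}\sum_ho_h^2=O_P(m^2n^{2\kappa-1})=o_P(n^{-1/2})$.

*Step 3.4:* It remains to treat
$$
\frac1H\sum_h\eta_h\overline R_{h'}^{\mathrm T}=\frac1n\sum_i(Q\mathbf w_i^*-R_i+Q\mathbf a_i)\overline R_{h(i)'}^{\mathrm T}
$$
and its transpose. Replacing $\overline R_{h(i)'}$ with $R_i$ causes an error whose second moment given $\mathcal Y$ is at most
$$
Cn^{-2}\sum_i\sigma_i^2o_{h(i)}^2=O_P(m^2n^{2\kappa-3/2})=o_P(n^{-1}).
$$
The second moment of $n^{-1}\sum_iQ\mathbf a_iR_i^{\mathrm T}$ given $\mathcal F$ is at most
$$
Cn^{-2}\sum_i\Delta_iE(\|\mathbf x_i\|^2\mid Y_i,\boldsymbol\delta_i)\|R_i\|^2=o_P(n^{-1}),
$$
by Lemma A.3 and Condition (1). Steps 3.1–3.4 give
$$
\widetilde\Phi_2=\frac1n\sum_i\big\{R_iR_i^{\mathrm T}+(Q\mathbf w_i^*-R_i)R_i^{\mathrm T}+R_i(Q\mathbf w_i^*-R_i)^{\mathrm T}\big\}+o_P(n^{-1/2}). \tag{A.5}
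$$

*Step 4: The effect of estimating $T$.* We have exactly
$$
\widehat{\mathbf w}_h-\widetilde{\mathbf w}_h=\sum_j(\widehat t_j-t_j)\mathbf d_{hj},\qquad \mathbf d_{hj}=\frac1m\sum_{i\in S_h}L^{(j)}(\boldsymbol\delta_i,\widehat\pi_h)\mathbf w_i.
$$
By (A.2) and (A.4), $n^{-1}\sum_i\|\widetilde R_{h(i)'}-R_i\|^2=o_P(1)$. The Cauchy–Schwarz inequality, Lemma A.3, and the law of large numbers then give
$$
\frac1H\sum_h\mathbf d_{hj}\to E(\mathbf g_j),\qquad \frac1H\sum_h\mathbf d_{hj}\widetilde R_{h'}^{\mathrm T}\to E\{\mathbf g_jR^{\mathrm T}(Y)\}
$$
in probability. Also $H^{-1}\sum_h\|\mathbf d_{hj}\|^2\le Cn^{-1}\sum_i\|\mathbf w_i\|^2=O_P(1)$, so the part of $\widehat\Phi_2-\widetilde\Phi_2$ that is quadratic in $\widehat T-T$ is $O_P(n^{-1})$. Lemma A.2, (A.3), and (A.5) complete the proof. $\square$

**Proof of Theorem 1.** Let $\psi_0$ and $\psi_1$ be the parts of $\psi$ that correspond to $\Phi_0$ and $\Phi_1$. By Lemma A.4, $\boldsymbol\Sigma_n$ and $\mathbf M_n$ are asymptotically linear, with influence functions
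$$
\psi_\Sigma=\psi_1-\psi_0\Phi_0^{\mathrm T}-\Phi_0\psi_0^{\mathrm T},\qquad \psi_M=\psi_2-\psi_0\Phi_0^{\mathrm T}-\Phi_0\psi_0^{\mathrm T}.
$$
Since $\boldsymbol\Sigma$ is nonsingular, $\boldsymbol\Sigma_n^{-1}\mathbf M_n$ is asymptotically linear with influence function
$$
\ell=\boldsymbol\Sigma^{-1}(\psi_M-\psi_\Sigma\boldsymbol\Sigma^{-1}\mathbf M). \tag{A.6}
$$
The central limit theorem gives the result. $\square$

**Proof of Proposition 1.** (a) If $\Theta\in\mathfrak g$, each $e^{a\Theta}$ fixes $E(\mathbf z\mid Y,\boldsymbol\delta=c)$ almost surely among the complete cases. By (2.1) and the rank assumption, the covariance matrix of this vector has column space $\mathrm{span}(U)$. Hence $e^{a\Theta}U=U$ for all $a$, and $\Theta U=0$.

(b) An element $\Theta\in\mathfrak g$ defines a flow of affine maps of $\mathbf x$ that preserves the complete-case law of $(\mathbf x,Y)$. Its velocity field $\mathbf v(\mathbf x)$ is affine and has divergence zero. It suffices to show that every such flow leaves $\mathbf B^{\mathrm T}\mathbf x$ unchanged. Indeed, it then leaves $\mathbf s=U^{\mathrm T}\mathbf z$ unchanged, which gives $\Theta U=0$. This claim is unaffected by an affine change of coordinates, so take $\mathbf x\sim N(0,I)$.

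*Step 1:* Let $\nu_y$ be the law of $\mathbf x$ given $Y=y$. It is the product of a law on $\mathrm{span}(\Gamma)$ and the standard normal law on the orthogonal complement. Hence the locally finite measure $\rho_y=e^{\|\mathbf x\|^2/2}\nu_y$ is invariant under translations orthogonal to $\Gamma$. The complete-case law of $\mathbf x$ given $Y=y$ is proportional to $e^f\rho_y$, where
$$
f(\mathbf x)=-\|\mathbf x\|^2/2+\sum_jf_j(\beta_j^{\mathrm T}\mathbf x,y).
$$
For almost every $y$, this law is invariant under the flow at all rational times, and hence at all times. As $\pi_c(Y)>0$, "almost every" may be taken with respect to the law of $Y$. Invariance gives $\mathrm{div}(\mathbf ve^f\rho_y)=0$ in the sense of distributions, that is,
$$
\mathbf v^{\mathrm T}\nabla\rho_y+(\mathbf v^{\mathrm T}\nabla f)\rho_y=0. \tag{A.7}
$$

*Step 2:* Fix $k$. Since $\mathbf B$ has full column rank, there is a vector $u$ with $\Gamma^{\mathrm T}u=0$ and $\beta_j^{\mathrm T}u=\mathbf 1(j=k)$. Apply the directional derivative $\partial_u^3$ to (A.7). We have $\partial_u\rho_y=0$, while $\mathbf v$ is affine and $\mathbf v^{\mathrm T}\mathbf x$ is quadratic. The terms with $j\ne k$ are affine along $u$. What remains is
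$$
\partial_u^3\big\{(\beta_k^{\mathrm T}\mathbf v)f_k'(\beta_k^{\mathrm T}\mathbf x,y)\big\}\,\rho_y=0,
$$
where the prime denotes differentiation in the first argument.

The support of $\rho_y$ is a union of lines parallel to $u$. Parametrize one of them by $t=\beta_k^{\mathrm T}\mathbf x$, and write $\beta_k^{\mathrm T}\mathbf v=a+bt$ on it. Then $(a+bt)f_k'(t,y)$ is a polynomial. If $b\ne0$, this polynomial vanishes at $-a/b$ and is divisible by $a+bt$. Thus, unless $a=b=0$, the continuous function $f_k'(\cdot,y)$ is a polynomial, contrary to assumption. So $\beta_k^{\mathrm T}\mathbf v$ vanishes on the support of $\nu_y$ for almost every $y$. It therefore vanishes almost everywhere and, being affine, everywhere.

*Step 3:* The flow now preserves each $\beta_k^{\mathrm T}\mathbf x$, and hence the positive weight $\mathrm{pr}(\boldsymbol\delta=c\mid\mathbf x,Y)$. It therefore preserves the unconditional law of $(\mathbf x,Y)$. An affine map that preserves $N(0,I)$ is linear and orthogonal. Each map of the flow also fixes $R(Y)$ almost surely, so it fixes $\mathrm{span}(\mathbf M)=\mathrm{span}(\Gamma)$ pointwise. Hence it preserves $\Gamma^{\mathrm T}\mathbf x$, as required.

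(c) Take $d$ coordinate vectors observed under $r$. By the singular value decomposition, their span and $\mathrm{span}(\mathbf B)$ have orthonormal bases $\{a_j\}$ and $\{b_j\}$ with $a_j^{\mathrm T}b_k=\gamma_j\mathbf 1(j=k)$ and $\gamma_j\ge0$. The determinant of $(a_j^{\mathrm T}\boldsymbol\Sigma b_k)_{j,k}$ is a polynomial in the symmetric matrix $\boldsymbol\Sigma$. It equals $\prod_j(1+\gamma_j)^2>0$ at $\boldsymbol\Sigma=\sum_j(a_j+b_j)(a_j+b_j)^{\mathrm T}$. It is therefore nonzero almost everywhere, and wherever it is nonzero, $D_r\boldsymbol\Sigma\mathbf B$ has rank $d$. $\square$

**Proof of Theorem 2.** Use the representation $\mathbf x=\mu+A\mathbf s+A_0\mathbf e$ of Section 2.2, with $(\mathbf s,\mathbf e)$ spherical. Rotate $\mathbf s=(s_1,\mathbf s_2^{\mathrm T})^{\mathrm T}$ so that the first column of $D_rA$ is zero. Put $\zeta=\mathbf s_2$ if $\mathbf x$ is normal, and $\zeta=(|s_1|,\mathbf s_2)$ otherwise. In either case, the law of $\mathbf e$ given $(\mathbf s,Y,\boldsymbol\delta)$ depends only on $\zeta$, and $D_r\mathbf x$ is a function of $(\zeta,\mathbf e)$.

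Given $\zeta$ and $\boldsymbol\delta=r$, replace the joint law of $(s_1,Y)$ with any other coupling of its two marginals. Keep the law of $(\zeta,\boldsymbol\delta)$, the conditional law of $\mathbf e$, and the other patterns unchanged. This preserves (1.2), the law of $(\mathbf x,\boldsymbol\delta)$, and the law of the observed data.

Let $\mathbb P_0$ use the independent coupling. Let $\mathbb P_1$ use the comonotone coupling, in which $s_1$ and $Y$ are their conditional quantile functions evaluated at one uniform variable. Given $\zeta$ and $\boldsymbol\delta=r$, the variable $s_1$ is almost surely nondegenerate: it has a density in the normal case, and takes both signs with positive probability in the other. By assumption, $Y$ is conditionally nondegenerate with positive probability.

Two nondecreasing functions of a uniform variable have nonnegative covariance, and the covariance is positive when neither is almost surely constant. Hence $E(s_1\arctan Y)$ is strictly larger under $\mathbb P_1$ than under $\mathbb P_0$. The two laws have the same marginal for $Y$, so their inverse regression curves $R^{(0)}$ and $R^{(1)}$ differ with positive probability.

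For $0\le t\le1$, the mixture $(1-t)\mathbb P_0+t\mathbb P_1$ also arises from a coupling. Its matrix $\mathbf M$ has trace
$$
E\|(1-t)R^{(0)}(Y)+tR^{(1)}(Y)\|^2-\|\Phi_0\|^2,
$$
a quadratic in $t$ with positive leading coefficient. For some $t$, this differs from the trace under the original law. Since $\boldsymbol\Sigma$ is unchanged, $\boldsymbol\Sigma^{-1}\mathbf M$ differs as well. $\square$

**Proof of Corollary 2.** Necessity follows from Theorem 2, since the law constructed there stays in $\mathcal N$. For sufficiency, note that by (2.2) the rank condition is equivalent, within $\mathcal N$, to $\mathrm{rank}(\Pi_rP)=\mathrm{rank}(P)$ for all $r\in\mathcal R$. This depends only on the observed law. Every member of $\mathcal N$ with the given observed law therefore satisfies (2.5) with the same matrices $T_r$, and so has the same $E(\mathbf w\mid Y)$ and the same SIR matrix. The last assertion is Theorem 1(iii). $\square$
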